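\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{FINITE DIMENSIONAL MARKOV REDUCTIONS OF NONDEGENERATE ANALYTIC DELAY EQUATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsf{Keywords: Stochastic delay equation; Optimal control; Finite dimensional reduction; Time-advanced adjoint equation; Ornstein--Uhlenbeck process.\newline\newline
2020 Mathematics Subject Classification:\newline
Primary 93E20; 34K50\newline
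Secondary 60H10; 34K35; 93B15}

\begin{abstract}
We study exact reductions of controlled stochastic delay equations. A reduction is any continuous, possibly nonlinear, function of the path segment that solves a finite dimensional autonomous equation with smooth coefficients, driven by the same Brownian motion. We first consider scalar autonomous equations with a point delay, an exponentially decaying moving average, real analytic coefficients and noise that is nondegenerate for one control value. We find all such equations that have a nonconstant reduction, and we describe every reduction locally. Either a function of the present value and the moving average is already a diffusion, or the reduction is locally a controlled Ornstein--Uhlenbeck process given by an explicit formula. We then consider autonomous analytic systems of any dimension, with several point delays and nondegenerate additive noise. Here every reduction is locally a function of a subsystem without delay and of a linear system driven by it.
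\end{abstract}

\section{Introduction}

Consider the controlled stochastic differential delay equation
\begin{equation}\label{sdde}
\begin{cases}
dX(t)=b(X(t),Y(t),A(t),u(t))\,dt+\sigma(X(t),Y(t),A(t),u(t))\,dB(t),\\
Y(t)=X(t-\delta),\qquad A(t)=\int_{t-\delta}^{t}e^{-\rho(t-s)}X(s)\,ds,\qquad t\geq0,\\
X(t)=\varphi(t),\qquad t\in[-\delta,0].
\end{cases}
\end{equation}
This is the autonomous case, without jumps, of the system for which Agram, Haadem, {\O}ksendal and Proske \cite{AHOP} studied maximum principles on infinite horizon. Its state is a whole segment of the path, so dynamic programming takes place in infinite dimension.

Explicit solutions usually come from a cancellation: some combination of $X(t)$ and $A(t)$ satisfies an equation without delay. See \cite{EOS} and \cite{OS}. The second sufficient maximum principle of \cite{AHOP} has a related restriction. One adjoint process must vanish, and in the application this imposes an algebraic relation on the coefficients. One would like to know whether such restrictions are unavoidable, or whether a better function of the past would make other equations finite dimensional.

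Larssen and Risebro \cite{LR} asked when the HJB equation of a delay problem is finite dimensional. For value functions that depend on $(X,A)$ they found a system of first order equations for the coefficients. Bauer and Rieder \cite{BR} gave conditions that allow the moving average of a nonlinear function of the state. Federico and Tankov \cite{FT} gave sufficient conditions for a representation by finitely many linear functionals. For deterministic systems see \cite{DGM}, and for the spectral projections of linear equations see \cite{HVL}. To our knowledge, the form of the reduced variable is prescribed in advance in all of this work.

We prescribe no form. We call a continuous function $\Phi$ of the segment $X_t$ a \emph{closed statistic} if $Z(t)=\Phi(X_t)$ solves a finite dimensional autonomous equation with smooth coefficients, driven by $B$. Maximising
\[
J(u)=E\left[\int_0^\infty f(t,Z(t),u(t))\,dt\right]
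\]
is then a problem without delay, for every $f$.

Suppose that $\rho>0$, that $b$ and $\sigma$ are analytic, and that $\sigma>0$ for one control value. Theorem \ref{main} shows that closed statistics arise in exactly two ways. In the first, a function $L(X,A)$ is a controlled diffusion, as in \cite{LR}. If there is no such function, every nonconstant closed statistic is, in local coordinates, a controlled Ornstein--Uhlenbeck process. The coefficients must then satisfy one explicit functional equation. Special cases of this second mechanism are known: spectral projections, the first integral of Cooke and Yorke \cite{CY}, and some equations of the kind considered in \cite{BR}. The main point is that the list is complete.

It follows that linear delay equations with noise proportional to $X$ have only constant closed statistics. The same holds for the Mackey--Glass and Nicholson equations with additive noise. On the other hand, an equation with a closed statistic of dimension three has closed statistics of arbitrarily large dimension, and this happens for some nonlinear equations. Theorem \ref{systems} treats analytic systems of any dimension with several point delays and nondegenerate additive noise. There the nonlinear part of a reduction always comes from a subsystem without delay. Neither theorem needs a growth condition, or a rank condition on the delay terms.

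The proofs start from the observation that a closed statistic produces, along every smooth path, solutions of the homogeneous time-advanced adjoint equation which do not depend on the future of the path. This is very restrictive. The use of Lie brackets is borrowed from geometric control theory. The conclusion is similar in spirit to the results of \cite{BS} and \cite{FiT} on finite dimensional realizations of forward rate models.

We do not treat jumps, or time-dependent coefficients and statistics. Also, a special payoff, such as a linear payoff with a linear drift, may be solvable without any closed statistic.

The plan is as follows. Section 2 formulates the problem and Section 3 derives the adjoint equation. Section 4 contains the classification, with consequences and examples. Systems with several delays are treated in Section 5.

\section{Formulation of the problem}

Let $B$ be a real Brownian motion and $U$ a nonempty set of control values. Let $\delta>0$, $\rho>0$ and $\kappa=e^{-\rho\delta}\in(0,1)$. Let $I\subset\R$ be an open interval, and give $\CC=C([-\delta,0];I)$ the uniform norm. For $\varphi\in\CC$ we write
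\[
x=\varphi(0),\qquad y=\varphi(-\delta),\qquad a=\int_{-\delta}^0e^{\rho s}\varphi(s)\,ds .
\]
This defines an open map of $\CC$ onto $O=I\times I\times I'$, where $I'=\rho^{-1}(1-\kappa)I$. Segments are denoted by $X_t(s)=X(t+s)$, $s\in[-\delta,0]$. The time derivative of the moving average is given by the function
\[
\dot a=x-\kappa y-\rho a .
\]
We assume the following.

\medskip
$(A_1)$ For each $u\in U$, the functions $b(\cdot,u)$ and $\sigma(\cdot,u)$ are real analytic on $O$.

$(A_2)$ There is $u_0\in U$ such that $\sigma(\cdot,u_0)>0$ on $O$.
\medskip

Solutions are considered up to their lifetime, when they leave all compact subsets of $I$. Smooth means $C^\infty$.

\begin{definition}\label{closed}
A statistic is a continuous map $\Phi:\CC\to\R^d$. It is closed if, for each $u\in U$, there are smooth vector fields $\bar b(\cdot,u)$ and $\bar\sigma(\cdot,u)$ on an open set containing $\Phi(\CC)$ with the following property. For every $\varphi\in\CC$, under the constant control $u$, the process $Z(t)=\Phi(X_t)$ satisfies
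\begin{equation}\label{reduced}
dZ(t)=\bar b(Z(t),u)\,dt+\bar\sigma(Z(t),u)\,dB(t).
\end{equation}
\end{definition}

The problem is to find the equations that have a nonconstant closed statistic, and to describe these statistics. Only constant controls occur in the definition. The reduced equations that we obtain follow from It\^o's formula, so they hold for adapted controls as well.

\section{A time-advanced adjoint equation}

In this section $\Phi$ is a nonconstant closed statistic. We use the Stratonovich coefficients
\[
\tilde b=b-\tfrac12\sigma\sigma_x,\qquad V_0^u=\bar b-\tfrac12(\partial_z\bar\sigma)\bar\sigma,\qquad V_1^u=\bar\sigma,
\]
and we omit $u$ when $u=u_0$. The Lie bracket is $[V,W]=(\partial_zW)V-(\partial_zV)W$.

\subsection{The adjoint equation along smooth paths}

We use the support theorem \cite{SV} in the following form. Take a Stratonovich equation with smooth, compactly supported coefficients, and replace $\circ\,dB$ by $w\,dt$ with $w$ smooth. On a bounded time interval, the diffusion stays in any given uniform neighbourhood of the resulting trajectory with positive probability.

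\begin{lemma}\label{support}
Let $u\in U$ and $0<T\leq\delta$. Let $x:[-\delta,T]\to I$ be continuous and smooth on $[-\delta,0]$. Suppose that $x'=\tilde b(\cdot,u)+\sigma(\cdot,u)w$ on $[0,T]$, with $w$ smooth. Then $z(t)=\Phi(x_t)$ satisfies
\begin{equation}\label{ode}
z'=V_0^u(z)+wV_1^u(z).
\end{equation}
\end{lemma}

\begin{proof}
Start \eqref{sdde} from the segment $x_0$. On $[0,T]$ the function $Y$ is deterministic and smooth, so $(t,X,A,Z)$ is a finite dimensional diffusion with smooth coefficients. Let $\zeta$ solve \eqref{ode} with $\zeta(0)=\Phi(x_0)$. On a compact interval where $\zeta$ exists, cut off the coefficients outside a neighbourhood of the trajectory $(t,x,a,\zeta)$. With positive probability, $(X,Z)$ is as close to $(x,\zeta)$ as we wish. Since $Z(t)=\Phi(X_t)$ and $\Phi$ is continuous, $\zeta(t)=\Phi(x_t)$. In particular $\zeta$ stays in a compact set, so it exists on $[0,T]$.
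\end{proof}

Unless stated otherwise, a \emph{path} is a smooth map $x:\R\to I$. Its input is $w=(x'-\tilde b)/\sigma$. By the lemma, \eqref{ode} holds on $\R$ with $u=u_0$. A \emph{pair} $(x,\pi)$ consists of a path and a row vector solution of
\[
\pi'=-\pi\,(\partial_zV_0+w\,\partial_zV_1)(z).
\]
Thus $\pi(t)=\pi(0)\mathcal J(t)^{-1}$, where $\mathcal J$ is the fundamental matrix of the linearisation of \eqref{ode}, and $\pi(0)$ is arbitrary. Pairs carry the topology of locally uniform convergence. The adjoint process is
\[
p(t)=\pi(t)V_1(z(t)).
\]
Write $\nabla_\eta$ for the derivative with respect to the path in a smooth direction $\eta$. If $\eta$ vanishes on $(-\infty,t_0]$, variation of constants gives
\begin{equation}\label{variation}
\pi(T)\nabla_\eta\Phi(x_T)=\int_{t_0}^Tp\,\nabla_\eta w\,dt .
\end{equation}

Fix $x_*\in I$, and say that a path \emph{starts at rest} if it equals $x_*$ on $(-\infty,0]$. Every smooth element of $\CC$ is the segment $x_{2\delta}$ of such a path. For a finite dimensional smooth family of segments, these paths can locally be chosen to form a smooth family. By \eqref{ode}, $\Phi$ is smooth on such families. If $V_1\circ\Phi$ vanished identically, \eqref{variation} would make $\Phi$ constant. Hence
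\[
\mathcal U=\{\varphi\in\CC:V_1(\Phi(\varphi))\neq0\}
\]
is a nonempty open set.

We shall use the following perturbation of a pair at a time $\tau$. Take a smooth, compactly supported $\omega$ with $\omega'(0)=1$, replace $x$ by
\begin{equation}\label{kink}
x(t)+\varepsilon\,\omega\big((t-\tau)/\varepsilon\big),
\end{equation}
and keep $\pi$ fixed at an earlier time. As $\varepsilon\to0$, the input converges in $L^1_{\rm loc}$, so $(x,a,z,\pi)$ converges locally uniformly. The value $x'(\tau)$ increases by $1$. At any other fixed time, $x'$ is unchanged for small $\varepsilon$.

\begin{lemma}\label{adjointlemma}
The function $\sigma=\sigma(\cdot,u_0)$ does not depend on $y$. Let $L(x,a)$ be any analytic function with $L_x=1/\sigma$, and put $c=L_x\tilde b+L_a\dot a$. Then, for every pair and every $t$,
\begin{equation}\label{adjoint}
(L_xp'+c_xp)(t)+(c_yp)(t+\delta)+\int_0^\delta e^{-\rho s}(L_ap'+c_ap)(t+s)\,ds=0 .
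\end{equation}
\end{lemma}

\begin{proof}
In \eqref{variation}, take $\eta$ with compact support in $(t_0,T-\delta)$. The left side is then zero. Regard $w$ as a function of $(x',x,y,a)$. Integration by parts and Fubini's theorem give
\[
-(p/\sigma)'(t)+(pw_x)(t)+(pw_y)(t+\delta)+\int_0^\delta e^{-\rho s}(pw_a)(t+s)\,ds=0 .
\]
Take $t=0$ and apply \eqref{kink} at $\tau=\delta$. In the limit only the third term changes, and it changes by $(p\,(1/\sigma)_y)(\delta)$. Hence $p\sigma_y=0$. So $\sigma_y$ vanishes on the open image of $\mathcal U$ in $O$, and therefore everywhere. Now $w=(L(x,a))'-c$, and the same computation with this formula gives \eqref{adjoint}.
\end{proof}

Under $u_0$ we have $dL(X,A)=c\,dt+dB$. We call a choice of $L$ a \emph{gauge}. A change of gauge replaces $(L,c)$ by $(L+N(a),\,c+N'(a)\dot a)$. It can therefore remove from $c_y$ any analytic function of $a$.

\subsection{Differentiation of identities}

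An \emph{expression} is a smooth function of the variables $(x,a,z,\pi)(\tau)$ at finitely many times $\tau\in\delta\mathbb Z$. We regard it as a function of the pair. Variables without a time argument are taken at time $0$, and $y=x(-\delta)$. We write $E(t)$ for the value of $E$ on the pair shifted by $t$, and $E^+=E(\delta)$. The chain rule gives
\[
E'=DE+\sum_\tau(\partial_\tau E)\,x'(\tau),
\]
where $D$ and $\partial_\tau$ are derivations which map expressions to expressions. The operator $D$ commutes with shifts, and $\partial_\tau$ acts only on the variables at time $\tau$. Explicitly, for a function $\Gamma(z)$ and a vector field $W(z)$,
\begin{align*}
\partial_0x&=1,& Dx&=0,\\
\partial_0a&=0,& Da&=\dot a,\\
\partial_0\Gamma&=L_xV_1\Gamma,& D\Gamma&=V_0\Gamma+(L_a\dot a-c)V_1\Gamma,\\
\partial_0(\pi W)&=L_x\pi[V_1,W],& D(\pi W)&=\pi[V_0,W]+(L_a\dot a-c)\pi[V_1,W].
\end{align*}

\begin{lemma}\label{calculus}
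(a) If $E=0$ on an open set of pairs, then $DE=0$ and $\partial_\tau E=0$ there. If $E'$ equals an expression $E_1$, then $DE=E_1$ and $\partial_\tau E=0$.

(b) The values $x(\tau)\in I$ and $a(\tau)\in I'$ at finitely many $\tau\in\delta\mathbb Z$ can be prescribed independently. If $\chi$ is a nonzero analytic function of these values, then the pairs with $\chi\neq0$ form an open dense set. In particular, $\chi E=0$ implies $E=0$.
\end{lemma}

\begin{proof}
Suppose that $E_*+\sum_\tau E_\tau x'(\tau)=0$ on an open set, where $E_*$ and $E_\tau$ are expressions. The perturbation \eqref{kink} gives $E_\tau=0$ for each $\tau$, and then $E_*=0$. This proves (a). For (b), note that $a(\tau)$ can be adjusted by changing the path inside $(\tau-\delta,\tau)$. Small changes of all the values can be made by $C^1$-small perturbations with compact support.
\end{proof}

We use this lemma without further mention. Put
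\[
\partial=\partial_0,\qquad\partial_-=\partial_{-\delta},\qquad\Delta=\partial D,\qquad\Delta_-=\partial_-D .
\]
The operator $\Delta$ obeys the product rule on expressions annihilated by $\partial$, and similarly for $\Delta_-$. Moreover,
\[
\Delta a=1,\qquad\Delta_-a=-\kappa,\qquad\Delta(E^+)=(\Delta_-E)^+ .
\]
We call $E$ \emph{retarded} if, on an open dense set of pairs, it equals an expression in the variables at times $\leq-\delta$. This is the case if $E^+$ equals an expression in the variables at times $\leq0$. If $E$ is retarded, then so are $DE$ and $\Delta_-E$, and $\partial E=\Delta E=0$.

\subsection{Two auxiliary results}

By a \emph{constant coefficient equation} we mean an equation
\[
\sum_iR_i(d/dt)\,q(t+\theta_i)=0,
\]
with finitely many distinct shifts $\theta_i$ and with polynomials $R_i$ that are not all zero.

\begin{lemma}\label{exponential}
Let $W$ be an $\R^d$-valued smooth function of $(x,a,z)$. Suppose that $\pi W$ satisfies the same constant coefficient equation for every pair. Then there are a subspace $\R^m\subset\R^d$, a linear map $\Lambda$ of it and a cyclic vector $\gamma$ of $\Lambda$ such that
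\[
\mathcal J(t)^{-1}W(t)=e^{-t\Lambda}\gamma
\]
along every path that starts at rest.
\end{lemma}

\begin{proof}
Let $q$ be the difference between $\pi W$ along such a path and $\pi W$ along the constant path $x_*$, with the same $\pi(0)$. Then $q=0$ on $(-\infty,0]$. Let $R$ be the nonzero polynomial with the largest shift, and let $\varepsilon>0$ be smaller than the gaps between the shifts. If $q=0$ on $(-\infty,T]$, then $R(d/dt)q=0$ on $(-\infty,T+\varepsilon]$, so $q=0$ there too. Hence $q=0$ on $\R$.

Along the constant path, $W$ is a constant $\gamma$ and $\mathcal J(t)=e^{t\Lambda_*}$ for a fixed matrix $\Lambda_*$. Restrict $\Lambda_*$ to the span of the vectors $\Lambda_*^j\gamma$, $j\geq0$.
\end{proof}

\begin{lemma}\label{factor}
Let $\Psi:\CC\to\R^m$ be a smooth submersion. Suppose that $\nabla_\eta\Psi(\psi)=0$ implies $\nabla_\eta\Phi(\psi)=0$ for all smooth $\psi$ and $\eta$. Then, near every $\varphi\in\CC$, we have $\Phi=\Gamma\circ\Psi$ with $\Gamma$ smooth. If the converse implication also holds, $\Gamma$ is an immersion.
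\end{lemma}

\begin{proof}
Choose an $m$-dimensional space of smooth functions on which the derivative of $\Psi$ at $\varphi$ is bijective. The implicit function theorem gives a smooth map $n$ into this space with
\[
\Psi(\psi+n(\psi,\zeta))=\zeta,\qquad n(\psi,\Psi(\psi))=0,
\]
for $\psi$ in a ball around $\varphi$ and $\zeta$ near $\Psi(\varphi)$. When $\psi$ runs along a line segment of smooth functions, $\Phi(\psi+n(\psi,\zeta))$ has derivative zero. So it equals a smooth function $\Gamma(\zeta)$ for all smooth $\psi$ in the ball, and by continuity for all $\psi$ in the ball. Now take $\zeta=\Psi(\psi)$. For the last assertion, differentiate in $\zeta$ at a fixed smooth $\psi$.
\end{proof}

\section{A classification theorem}

\subsection{Statement of the result}

For a square matrix or a complex number $\Lambda$, put
\[
K(s)=\int_{-\delta}^se^{(t-s)\Lambda}e^{\rho t}\,dt,\qquad k(\Lambda)=K(0).
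\]
In particular, $(\mu+\rho)k(\mu)=1-\kappa e^{-\mu\delta}$ for $\mu\in\mathbb C$.

\begin{theorem}[Classification of closed statistics]\label{main}
Let $\rho>0$, and assume $(A_1)$ and $(A_2)$.

(a) A nonconstant closed statistic exists if and only if there is an analytic function $L(x,a)$ with $L_x\,\sigma(\cdot,u_0)=1$ such that It\^o's formula for $\ell=L(X,A)$ takes one of the following two forms, with coefficients analytic in the state variables.
\begin{itemize}
\item[(I)] $d\ell=C(\ell,u)\,dt+S(\ell,u)\,dB$.
\item[(II)] $d\ell=[g(X,A)+h(Y)+C(u)]\,dt+S(u)\,dB$, and there are $\mu,\gamma_0,\gamma_1\in\mathbb C$ such that, for all $(x,a)$,
\begin{equation}\label{mode}
g(x,a)-\mu L(x,a)+e^{-\mu\delta}h(x)=\gamma_1\big(a-k(\mu)x\big)+\gamma_0 .
\end{equation}
\end{itemize}

(b) Let $\Phi$ be a nonconstant closed statistic. There is a closed statistic $\Psi$ from the list below such that $\Phi=\Gamma\circ\Psi$ near every point of $\CC$, with $\Gamma$ smooth. In the list, $\Lambda$ is a real $m\times m$ matrix with cyclic vector $\gamma$.
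\begin{itemize}
\item[(i)] (I) holds and $\Psi=L(x,a)$.
\item[(ii)] (I) holds, $L$ is a function of $x+ra$ for some $r\neq0$, and $\Psi=(x+ra,\Theta)$, where
\[
\Theta(\varphi)=-r\int_{-\delta}^0\varphi(s)K(s)\gamma\,ds,\qquad\gamma+rk(\Lambda)\gamma=0 .
\]
Here $d\Theta=[\Lambda\Theta+(X+rA)\gamma]\,dt$.
\item[(iii)] (I) fails, (II) holds, and there are $\gamma_0,\gamma_1\in\R^m$ such that
\begin{gather}
g(x,a)\gamma-L(x,a)\Lambda\gamma+h(x)e^{-\delta\Lambda}\gamma=\big(a-xk(\Lambda)\big)\gamma_1+\gamma_0,\label{matrixmode}\\
\Psi(\varphi)=L(x,a)\gamma+\int_{-\delta}^0\Big[h(\varphi(s))e^{-(s+\delta)\Lambda}\gamma+\varphi(s)K(s)\gamma_1\Big]ds .\label{Psi}
\end{gather}
Here $\Gamma$ is an immersion and
\begin{equation}\label{OU}
d\Psi=[\Lambda\Psi+\gamma_0+C(u)\gamma]\,dt+S(u)\gamma\,dB .
\end{equation}
\end{itemize}
\end{theorem}

\subsection{An equation with constant coefficients for the adjoint process}

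Let $\Phi$ be a nonconstant closed statistic. We say that the equation is \emph{of type I} if, in some gauge, $c$ is a function of $L$. This is condition (I) for the control value $u_0$.

Note that $p'=Dp=\pi[V_0,V_1]$ is an expression and that $\partial p=0$. Put
\[
F=\pi[V_1,[V_0,V_1]],\qquad G=L_ap'+c_ap,\qquad v=L_xp'+c_xp+(c_yp)^+ .
\]
Then $\partial p'=L_xF$. Equation \eqref{adjoint} reads $v=-\int_0^\delta e^{-\rho s}G(s)\,ds$. Differentiating it in time, we get
\begin{equation}\label{Dv}
Dv=\rho v+G-\kappa G^+,\qquad\partial_\tau v=0\quad\text{for all }\tau .
\end{equation}
For $\tau=\delta$ and $\tau=0$ this gives
\begin{equation}\label{second}
c_{xy}=0,\qquad L_x^2F+L_{xx}p'+c_{xx}p+(c_{yy}p)^+=0 .
\end{equation}

\begin{lemma}\label{functions}
Let $\chi$ be a nonconstant quotient of analytic functions on $O$. Suppose that $\chi=\Gamma(\Phi)$ on a nonempty open subset of $\CC$, with $\Gamma$ smooth. Then the equation is of type I. If $\chi$ is analytic, it is a function of $L$ in the corresponding gauge.
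\end{lemma}

\begin{proof}
Applying $\partial_-$, $\partial$ and $\Delta_-$ to $\chi=\Gamma(z)$, we obtain
\[
\chi_y=0,\qquad\chi_x=L_xV_1\Gamma,\qquad\kappa\chi_a=(\kappa L_a+c_y)V_1\Gamma .
\]
Hence, on an open set and therefore identically,
\begin{equation}\label{jac}
\kappa(\chi_aL_x-\chi_xL_a)=c_y\chi_x .
\end{equation}
Since $\chi$ is not constant, $\chi_x\not\equiv0$. So $c_y$ does not depend on $y$. By \eqref{second} it is a function of $a$, and we choose the gauge so that $c_y=0$. This gauge is unique up to a constant.

Now \eqref{jac} says that $\chi$ is locally a function of $L$. On a smaller open set where $\chi_x\neq0$, we therefore have $L=\Gamma_1(z)$ with $\Gamma_1$ smooth. Applying $\partial$ and $D$ gives $V_1\Gamma_1=1$ and $c=V_0\Gamma_1$. So \eqref{jac} also holds with $c$ in place of $\chi$, and $c$ is locally a function of $L$.

Finally, an analytic function on $I\times I'$ that is locally a function of $L$ is globally so. Indeed, the local functions of one variable continue each other analytically, and continuation along the real line is single valued.
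\end{proof}

\begin{lemma}\label{independence}
Suppose that the equation is not of type I. Let $\alpha_1p'+\alpha_0p=0$, where $\alpha_0$ and $\alpha_1$ are quotients of analytic functions on $O$ and are not both zero. Then $p'=-\mu p$ for a constant $\mu$.
\end{lemma}

\begin{proof}
Since $p\not\equiv0$, we have $\alpha_1\not\equiv0$. Since $\pi(0)$ is arbitrary, $\alpha_1[V_0,V_1]+\alpha_0V_1=0$. So $\alpha_0/\alpha_1$ is a smooth function of $\Phi$ on a nonempty open subset of $\mathcal U$. By Lemma \ref{functions} it is constant.
\end{proof}

\begin{proposition}\label{key}
(a) If the equation is not of type I, then $p$ satisfies a constant coefficient equation, which is the same for all pairs.

(b) If $c$ is a function of $L$, then either $v=0$, or $L$ is a function of $x+ra$ for a constant $r\neq0$ and
\begin{equation}\label{veq}
v(t)+r\int_0^\delta e^{-\rho s}v(t+s)\,ds=0 .
\end{equation}
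\end{proposition}

\begin{proof}
In (a) we may assume that $p'$ is not a constant multiple of $p$. By Lemma \ref{independence}, $p'$ and $p$ are then \emph{independent}: they satisfy no nontrivial relation of the kind considered there.

\medskip\noindent\textbf{Step 1: the case $c_{yy}\not\equiv0$.}
The function $c_{yy}$ does not depend on the gauge, so the equation is not of type I. By \eqref{second}, $c_{yy}p$ is retarded. Hence
\[
0=\Delta(c_{yy}p)=c_{yy}L_xF+c_{yya}p .
\]
Thus $F=\varepsilon p$, where $\varepsilon=-c_{yya}/(L_xc_{yy})$. As in Lemma \ref{independence}, $\varepsilon$ is a smooth function of $\Phi$ on a nonempty open set, so it is constant. The function $n=c_{yya}/c_{yy}=-\varepsilon L_x$ depends neither on $x$ nor on $y$. Therefore
\[
c_{yy}=H(y)R(a),\qquad R>0,\qquad R'=nR .
\]
The expression $\tilde p=Rp$ is retarded, and so is $\Delta_-\tilde p=-\kappa n\tilde p$. Hence $0=\Delta(n\tilde p)=n'\tilde p$, and $n$ is constant.

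Suppose that $n\neq0$. Then $L_x$ is constant. Where $H(x)\neq0$, \eqref{second} takes the form $\tilde p^+=j(x,a)\tilde p$. Applying $\partial$ gives $j_x=0$. Applying $\Delta$ and $\Delta_-$ then gives
\[
-\kappa n\tilde p^+=j_a\tilde p,\qquad0=-\kappa j_a\tilde p-\kappa n\tilde p^+ .
\]
So $(1-\kappa)n\tilde p^+=0$, which is impossible.

Hence $n=0$ and $F=0$. Now \eqref{second} reads $p^+=\alpha_1p'+\alpha_0p$, where $\alpha_0$ and $\alpha_1$ are quotients of analytic functions of $(x,a)$. Since $F=0$, we have $Dp'=\pi[V_0,[V_0,V_1]]$. So both $\partial$ and $\Delta_-$ annihilate $p$, $p'$ and $p^+$. Applying them, we get
\[
(\alpha_1)_xp'+(\alpha_0)_xp=0,\qquad(\alpha_1)_ap'+(\alpha_0)_ap=0 .
\]
By independence, $\alpha_0$ and $\alpha_1$ are constants. This proves (a) in this case.

\medskip\noindent\textbf{Step 2: the case $c_{yy}=0$, and the proof of (b).}
Choose the gauge with $c_y=0$. Use $(\ell,a)$ as coordinates, where $\ell=L(x,a)$, and write $x=M(\ell,a)$ and $c=\hat c(\ell,a)$. Put
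\[
r=-M_a,\qquad\lambda=\hat c_a,\qquad m_1=M_{\ell\ell}/M_\ell,\qquad m_2=\hat c_{\ell\ell}/M_\ell .
\]
The equation is of type I exactly when $\lambda=0$. We have $\partial\ell=1/M_\ell$ and
\[
p'=M_\ell v-\hat c_\ell p,\qquad G=rv+\lambda p .
\]
The expression $v$ now involves only variables at time $0$. So \eqref{Dv} shows that $G$ is retarded, and then that $\Delta v=\Delta_-v=0$. Also $\Delta p=m_1v-m_2p$ and $\Delta_-p=0$.

In (a), $v$ and $p$ are independent. In (b), $\lambda=0$ and we may assume that $v\not\equiv0$. In both cases the relation $0=M_\ell\,\partial G=r_\ell v+\lambda_\ell p$ shows that $r$ and $\lambda$ are functions of $a$. Next,
\begin{equation}\label{DeltaG}
0=\Delta G=(r'+m_1\lambda)v+(\lambda'-m_2\lambda)p .
\end{equation}
In (b) this shows that $r$ is constant. Then $L_a=rL_x$, so $L$ is a function of $x+ra$. Equation \eqref{adjoint} becomes \eqref{veq}, and $r\neq0$ because $v\not\equiv0$. This proves (b).

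\medskip\noindent\textbf{Step 3: the case $c_{yy}=0$ and $\lambda\not\equiv0$.}
By \eqref{DeltaG} and independence,
\[
r'=-m_1\lambda,\qquad\lambda'=m_2\lambda .
\]
So $m_1$ and $m_2$ have zero derivative in $\ell$. They have zero derivative in $a$ because $M_{\ell a}=\hat c_{\ell a}=0$. Hence they are constants, and $\lambda$ has no zeros. We claim that $m_1=m_2=0$.

Suppose not. Then $q=m_2p-m_1v\not\equiv0$. We have
\[
\Delta q=-m_2q,\qquad\Delta_-G=-\kappa\lambda q,\qquad\Delta_-(\lambda q)=-\kappa m_2\lambda q .
\]
So $\lambda q$ is retarded. Shifting these formulas and using \eqref{Dv}, we get
\[
\Delta\big((\lambda q)^+\big)=-\kappa m_2(\lambda q)^+,\qquad\Delta(Dv)=\kappa^2(\lambda q)^+ .
\]
Differentiation shows that
\[
d_1=m_2M_\ell-m_1\hat c_\ell\qquad\text{and}\qquad d_2=m_1\lambda+m_2(r+\rho)
\]
are constants. It also shows that $j=m_2M-\hat c_\ell-\rho m_2a$ is a function of $a$, with $j'=-m_2(r+\rho)$. Since $m_2p'=d_1v-\hat c_\ell q$, we find
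\[
D(\lambda q)+\kappa m_2y\lambda q=j\lambda q+\lambda(d_1v-m_1Dv).
\]
The left side is retarded. Applying $\Delta$ and dividing by $\lambda$, we obtain
\begin{equation}\label{E1}
m_2(d_1v-m_1Dv)=m_2(r+\rho)q+\kappa^2m_1(\lambda q)^+ .
\end{equation}
If $m_2=0$, this gives $m_1=0$, contrary to our assumption. So $m_2\neq0$. Apply $-m_2^{-1}\Delta$ to \eqref{E1} once, and then a second time. The results are
\[
d_2q=\kappa^2(1-\kappa)m_1(\lambda q)^+,\qquad d_2q=\kappa^3(1-\kappa)m_1(\lambda q)^+ .
\]
Since $0<\kappa<1$, it follows that $m_1=0$ and $d_2=0$. Then $r+\rho=0$, and \eqref{E1} becomes $m_2^2M_\ell v=0$. This contradicts independence and proves the claim.

Thus $M$ and $\hat c$ are affine, and so are $L$ and $c$. The equation $\kappa G^+=\rho v+G-v'$ is then a constant coefficient equation for $p$. It is nontrivial because $L_x\neq0$.
\end{proof}

\subsection{Proof of the theorem}

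\begin{proof}[Proof of Theorem \ref{main}]

\noindent\textbf{Step 1: the listed statistics are closed.}
Along any continuous path,
\begin{align*}
\Big(\frac d{dt}-\Lambda\Big)\int_{-\delta}^0h(x(t+s))e^{-(s+\delta)\Lambda}\,ds&=h(x)e^{-\delta\Lambda}-h(y),\\
\Big(\frac d{dt}-\Lambda\Big)\int_{-\delta}^0x(t+s)K(s)\,ds&=xk(\Lambda)-a .
\end{align*}
The second formula gives the equation for $\Theta$ in (ii). There $x+ra$ and $L$ are smooth functions of each other, so $\Psi$ is closed. If \eqref{matrixmode} holds, the two formulas give
\begin{equation}\label{pathwise}
\frac d{dt}(\Psi-\ell\gamma)=\Lambda\Psi+\gamma_0-\big(g(x,a)+h(y)\big)\gamma,
\end{equation}
and \eqref{OU} follows. The same computation applies with $\Lambda=\mu\in\mathbb C$ and $\gamma=1$. The resulting statistic is nonconstant because $L_x>0$. Under (I), $L$ itself is closed. This proves the ``if'' part of (a).

\medskip\noindent\textbf{Step 2: they are submersions.}
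They are clearly smooth on $\CC$, and in (i) we have $L_x>0$. In the other cases, write $\varphi=x_T$ for a continuous path and some $T>0$. Let $\eta$ be continuous and zero on $(-\infty,0]$.

In (ii), put $\omega=\eta+r\nabla_\eta a$. By solving a linear Volterra equation, we can make $\omega$ any continuous function with $\omega(0)=0$. We have
\begin{equation}\label{dTheta}
\nabla_\eta\Psi(x_T)=\Big(\omega(T),\ \int_0^Te^{(T-t)\Lambda}\gamma\,\omega(t)\,dt\Big).
\end{equation}
In (iii), let $\omega$ be continuous and solve $(\nabla_\eta\ell)'=\nabla_\eta(g+h)+\omega$. This is a linear delay system for $(\nabla_\eta\ell,\nabla_\eta a)$. By \eqref{pathwise},
\begin{equation}\label{dPsi}
\nabla_\eta\Psi(x_T)=\int_0^Te^{(T-t)\Lambda}\gamma\,\omega(t)\,dt .
\end{equation}
Since $\gamma$ is cyclic, the derivative is onto in both cases.

\medskip\noindent\textbf{Step 3: the dependence on the control.}
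From now on, let $\Phi$ be a nonconstant closed statistic. Continue a smooth segment for a short time with control $u$ and a constant input. Lemma \ref{support} applies to this continuation both for $u$ and for $u_0$. Comparing the two formulas for $z'(0+)$, we get
\[
V_1^u=SV_1,\qquad V_0^u-V_0=\tilde CV_1,\qquad\text{where}\quad S=\frac{\sigma(\cdot,u)}\sigma,\quad\tilde C=\frac{\tilde b(\cdot,u)-\tilde b}\sigma .
\]
So $S$ and $\tilde C$ are smooth functions of $\Phi$ on $\mathcal U$. By Lemma \ref{functions}, they are functions of $L$ if the equation is of type I, and they are constants otherwise. It\^o's formula under the control $u$ reads
\begin{equation}\label{ito}
d\ell=\big[c+\tilde C+\tfrac12\sigma(\cdot,u)S_x\big]dt+S\,dB .
\end{equation}
Hence (I) holds exactly when the equation is of type I.

In the remaining steps, paths start at rest, $\eta$ vanishes on $(-\infty,0]$, and $T=2\delta$. This covers all smooth segments and all smooth directions.

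\medskip\noindent\textbf{Step 4: equations of type I.}
Here $w=\ell'-\hat c(\ell)$. Integration by parts in \eqref{variation} gives
\[
\pi(T)\nabla_\eta\Phi(x_T)=p(T)\nabla_\eta\ell(T)-\int_0^Tv\,L_x^{-1}\nabla_\eta\ell\,dt .
\]
If $v=0$, Lemma \ref{factor} gives (i). Otherwise Proposition \ref{key}(b) gives $L_x^{-1}\nabla_\eta\ell=\eta+r\nabla_\eta a$ and $v'=(\rho+r)v-\kappa rv^+$. By Lemma \ref{exponential}, $v(t)=\pi(0)e^{-t\Lambda}\gamma$. Then \eqref{veq} gives $\gamma+rk(\Lambda)\gamma=0$. By \eqref{dTheta}, $\nabla_\eta\Psi=0$ implies $\nabla_\eta\Phi=0$. So Lemma \ref{factor} gives (ii).

\medskip\noindent\textbf{Step 5: the other equations.}
By Proposition \ref{key}(a) and Lemma \ref{exponential}, $p(t)=\pi(0)e^{-t\Lambda}\gamma$. Here $\gamma\neq0$, because $\mathcal U$ is nonempty. Insert this in \eqref{adjoint} at time $2\delta$. That equation involves the path only on $[\delta,3\delta]$, where it is arbitrary. With $\Pi=c\gamma-L\Lambda\gamma$, we therefore have along every path
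\begin{equation}\label{EL}
\Pi_x+e^{-\delta\Lambda}\Pi_y^++\int_0^\delta e^{-s(\Lambda+\rho)}\Pi_a(s)\,ds=0 .
\end{equation}
Differentiate in time. The coefficient of $x'(0)$ gives
\[
\Pi_{xx}(x,a)+c_{yy}(x,a^+)e^{-\delta\Lambda}\gamma=0 .
\]
Since $a^+$ is independent of $(x,a)$, we get $c_{yya}=0$. Also $c_{xy}=0$. So in a suitable gauge $c=g(x,a)+h(y)$.

Let $R(x,a)$ be the left side of \eqref{matrixmode} in this gauge. Equation \eqref{EL} holds in every gauge, and it becomes
\[
R_x+\int_0^\delta e^{-s(\Lambda+\rho)}R_a(s)\,ds=0 .
\]
Its time derivative is
\[
R_{xx}x'+R_{xa}\dot a=(\Lambda+\rho)R_x+R_a-\kappa e^{-\delta\Lambda}R_a^+ .
\]
Varying $x'$, $y$ and $a^+$ in turn, we find $R_{xx}=R_{xa}=R_{aa}=0$. So $R_a$ is a constant $\gamma_1$, and $R_x=-k(\Lambda)\gamma_1$. This is \eqref{matrixmode}.

Apply to \eqref{matrixmode} a complex left eigenvector of $\Lambda$. It does not annihilate the cyclic vector $\gamma$, so we obtain \eqref{mode}. Together with \eqref{ito}, this proves (II) and completes (a). Finally, \eqref{variation} and \eqref{dPsi}, with $\omega=\nabla_\eta w$, give
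\[
\nabla_\eta\Phi(x_T)=\mathcal J(T)e^{-T\Lambda}\nabla_\eta\Psi(x_T).
\]
The linear map on the right is injective, so Lemma \ref{factor} gives (iii).
\end{proof}

\subsection{Consequences and examples}

We keep the assumptions of Theorem \ref{main}. The \emph{dimension} of a closed statistic is the largest rank of $\eta\mapsto\nabla_\eta\Phi(\psi)$ over smooth $\psi$.

\begin{corollary}
If there is a closed statistic of dimension at least three, then there are closed statistics of arbitrarily large dimension.
\end{corollary}

\begin{proof}
We are in case (ii), or in case (iii) with $m\geq3$. It suffices to find infinitely many $\mu$ that solve $1+rk(\mu)=0$ or \eqref{mode}, respectively. Any finite set of them that is closed under conjugation is then the spectrum of an admissible $\Lambda$, and Steps 1 and 2 apply. By Hadamard's factorisation theorem, $Q_0(\mu)+Q_1(\mu)e^{-\mu\delta}$ has infinitely many zeros when $Q_0$ and $Q_1$ are nonzero polynomials. This settles (ii).

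In (iii), $\gamma$ and $\Lambda\gamma$ are linearly independent. So \eqref{matrixmode} gives, up to additive constants,
\[
L=\alpha h(x)+l_1x+l_2a,\qquad g=\beta h(x)+g_1x+g_2a .
\]
Put
\[
\chi_1(\mu)=\beta-\alpha\mu+e^{-\mu\delta},\qquad\chi_2(\mu)=g_1-l_1\mu+(g_2-l_2\mu)k(\mu).
\]
Then \eqref{mode} says that $h(x)\chi_1(\mu)+x\chi_2(\mu)$ is constant in $x$. Equation \eqref{matrixmode} says the same with $\Lambda$ in place of $\mu$.

Suppose that $h$ is affine, with slope $h_1$. Then $\chi=h_1\chi_1+\chi_2$ annihilates $\Lambda$, so it has at least three zeros, counted with multiplicity. We have $(\mu+\rho)\chi=Q_0+Q_1e^{-\mu\delta}$, where $Q_0$ has degree two and leading coefficient $-L_x$. Hence $Q_1\neq0$, and $\chi$ has infinitely many zeros.

If $h$ is not affine, then $\chi_1(\Lambda)=\chi_2(\Lambda)=0$. The function $(\mu+\rho)\chi_2+\kappa(g_2-l_2\mu)\chi_1$ is a polynomial of degree at most two. It annihilates $\Lambda$, so it is zero. Thus every zero $\mu\neq-\rho$ of $\chi_1$ is a zero of $\chi_2$. Since $\chi_1$ has a zero, $(\alpha,\beta)\neq(0,0)$, and so it has infinitely many.
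\end{proof}

For control of the drift, the theorem also restricts what can happen for a single payoff. Unless (I) or (II) holds, no payoff has a nonconstant optimal feedback of the following kind.

\begin{corollary}
Let $U=\R$ and $dX=b\,dt+\sigma(u\,dt+dB)$, where $b$ and $\sigma>0$ are analytic functions of $(x,y,a)$. Let $\Phi$ be a nonconstant statistic and $\hat u$ a smooth function. Suppose that under the feedback $u=\hat u(Z)$, for every initial segment, $Z=\Phi(X_t)$ solves $dZ=\bar b(Z)\,dt+\bar\sigma(Z)\,dB$ with fixed smooth coefficients. Then $\Phi$ is closed, so (I) or (II) holds.
\end{corollary}

\begin{proof}
Stop at a bounded time, or when $X$ or $Z$ leaves a compact set. By Girsanov's theorem, the laws of $X$ under the feedback and under a constant control are then equivalent. The process $\int(u\,dt+dB)$ is the same functional of $X$ in both cases. So \eqref{reduced} holds with drift $\bar b+(u-\hat u)\bar\sigma$.
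\end{proof}

\begin{example}[A linear economic quantity]\rm
Let $I=(0,\infty)$, $\sigma_0>0$ and $(\alpha,\beta)\neq(0,0)$. Suppose that, for one control value,
\[
dX=(\mu_0X+\alpha Y+\beta A)\,dt+\sigma_0X\,dB .
\]
Then $L=\sigma_0^{-1}\log x+N(a)$ and, up to a constant,
\[
c=\frac{\alpha y+\beta a}{\sigma_0x}+N'(a)\dot a .
\]
Both (I) and (II) require $c_{xy}=0$, so $\alpha=0$ and $\beta\neq0$. Condition (I) forces $N'=0$, and then $c$ depends on $a$ while $L$ does not. Condition (II) forces $N''=0$, and then \eqref{mode} gives $g_{xa}=0$, which is false. So every closed statistic is constant.

In contrast, let $\alpha>0$, $r=\alpha/\kappa$ and $\beta=r(\mu_0+\rho+r)$, and replace the noise by $\sigma_0(X+rA)\,dB$. Then (I) holds, with $L$ a function of $x+ra$. This is a relation of the kind imposed in \cite{OS} and \cite{AHOP}.
\end{example}

\begin{example}[Nonlinear delayed feedback]\rm
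Let $dX=(\mu_0X+h(Y)+u)\,dt+dB$, where $h$ is analytic and not affine. This covers the Mackey--Glass and Nicholson equations. Condition (I) fails because $c_{yy}\not\equiv0$. Differentiating \eqref{mode} twice in $x$ would give $h''=0$. So every closed statistic is constant.
\end{example}

\begin{example}[A nonlinear equation with infinitely many reductions]\rm
Let $L(x)$ be analytic and not affine, with $L'>0$. Let $\lambda\in\R$ and $r\neq0$, and consider
\[
dL(X)=\big[\lambda(X+rA)-(\rho+r)L(X)+r\kappa L(Y)+u\big]dt+dB .
\]
Again (I) fails. The left side of \eqref{mode} equals
\[
\lambda(x+ra)-(\mu+\rho)\big(1+rk(\mu)\big)L(x).
\]
So \eqref{mode} holds, with $\gamma_1=\lambda r$ and $\gamma_0=0$, at each of the infinitely many zeros of $1+rk(\mu)$. Each zero gives a statistic \eqref{Psi} which is nonlinear in the past and satisfies $d\Psi=(\mu\Psi+u)\,dt+dB$. With a payoff that is quadratic in $u$ and in finitely many of these statistics, we obtain a classical linear quadratic problem.
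\end{example}

\begin{example}[The theorem fails for $\rho=0$]\rm
Let $\rho=0$, $\delta<1/e$ and $I=(0,\infty)$, and let $\mu_0$ be a real root of $\mu_0+e^{-\mu_0\delta}=0$. Consider
\[
dX=-(X^2+Ye^{-A})\,dt+(X+e^{-A})\,dB .
\]
Put $R(t)=\exp\int_0^tX(s)\,ds$ and
\[
Z_1=R\,(X+e^{-A}),\qquad Z_2(t)=R(t)-\int_{-\delta}^0e^{-\mu_0(s+\delta)}R(t+s)\,ds .
\]
Then $dZ_1=Z_1\,dB$ and $dZ_2=(\mu_0Z_2+Z_1)\,dt$. The ratio $Z=Z_2/Z_1$ depends only on $X_t$, and
\[
dZ=[1+(\mu_0+1)Z]\,dt-Z\,dB .
\]
Here $L=\log(x+e^{-a})+N(a)$ and $c=-x-\frac12+N'(a)(x-y)$, so (I) fails. Condition (II) would force $N''=0$ and $\mu=0$, and then $-x-\frac12=\gamma_1(a-\delta x)+\gamma_0$. So (II) fails as well.
\end{example}

\section{A structure theorem for systems with several delays}

Now let $X$, $u$ and $B$ take values in $\R^n$, and let $0=\delta_0<\delta_1<\dots<\delta_N=\delta$. Consider
\begin{equation}\label{system}
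dX(t)=\big[b\big(X(t),X(t-\delta_1),\dots,X(t-\delta_N)\big)+u(t)\big]dt+dB(t).
\end{equation}
A constant invertible noise matrix can be reduced to this case by a linear change of variables. We take $\CC=C([-\delta,0];\R^n)$ and $u_0=0$. In Definition \ref{closed}, $\bar\sigma$ is now a $d\times n$ matrix.

\begin{theorem}[Structure of closed statistics]\label{systems}
Let $b$ be real analytic on $\R^{n(N+1)}$, and let $\Phi$ be a closed statistic of \eqref{system}. There are an orthogonal projection $P$ of $\R^n$ and a smooth statistic $\Psi:\CC\to\R^m$, $m\geq0$, with the following properties. The processes $\xi=PX$ and $\Psi(X_t)$ satisfy
\begin{align*}
d\xi&=b^P(\xi)\,dt+P(u\,dt+dB),\\
d\Psi&=[\Lambda\Psi+F(\xi)]\,dt+\gamma(u\,dt+dB),
\end{align*}
with analytic maps $b^P,F$ and constant matrices $\Lambda,\gamma$. Near every $\varphi\in\CC$, the statistic $\Phi$ is a smooth function of $(P\varphi(0),\Psi(\varphi))$.
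\end{theorem}

\begin{proof}
Let $V=\bar\sigma(\cdot,0)$ have columns $V_1,\dots,V_n$, and let $V_0$ be the Stratonovich drift. Lemma \ref{support} holds on intervals of length $\delta_1$, with the same proof. So along a path, $z'=V_0+Vw$ with $w=x'-b$. Take $x_*=0$, and let $p=\pi V$, a row vector. Let $b_j$ be the Jacobian of $b$ in its argument number $j=0,\dots,N$. As before, \eqref{variation} gives
\begin{equation}\label{adj2}
p'(t)+\sum_{j=0}^N(pb_j)(t+\delta_j)=0 .
\end{equation}

Expressions are now smooth functions of $(x,z,\pi)$ at finitely many real times, and $\partial_\tau$ has $n$ components. We have $Dx=0$ and
\[
\partial_0^i(\pi W)=\pi[V_i,W],\qquad D(\pi W)=\pi[V_0,W]-\sum_ib^i\,\partial_0^i(\pi W).
\]
Lemmas \ref{calculus}(a), \ref{exponential} and \ref{factor} hold with the same proofs.

We also need the following remark. Suppose that $\sum_iE_i\chi_i=0$, where the $\chi_i$ are analytic functions of point values of $x$. Suppose that $\partial_\tau E_i=0$ for all $i$ and all $\tau$ in a set $\mathcal T$. Apply these $\partial_\tau$ repeatedly. With the $E_i$ held fixed, all derivatives of $\sum_iE_i\chi_i$ in the variables $x(\tau)$, $\tau\in\mathcal T$, vanish. By analyticity, the identity remains true when these variables are replaced in the $\chi_i$ by arbitrary constants. We say that they can be \emph{frozen}.

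\medskip\noindent\textbf{Step 1: the delay terms.}
Put $p_k=\pi\,\mathrm{ad}_{V_0}^kV$, where $\mathrm{ad}_{V_0}=[V_0,\cdot\,]$, and define the subspace
\[
\mathcal E=\{\nu\in\R^n:\ \partial_0(p_k\nu)=0\text{ for all }k\geq0\text{ and all pairs}\}.
\]
If $\partial_0(p_k\nu)=0$, then $D(p_k\nu)=p_{k+1}\nu$. By \eqref{adj2} and Lemma \ref{calculus}(a), $\partial_0p=0$ and $p'=p_1$. So in \eqref{adj2} at $t=0$, all the variables $x(\tau)$ with $\tau\neq0$ can be frozen. This gives
\begin{equation}\label{frozen}
p_1+\sum_{j=0}^Np(\delta_j)\beta_j(x(0))=0 .
\end{equation}
Here $\beta_j(x)$ is $b_j$ with $x$ in argument $j$ and constants in the other arguments. For any one given $j$, these constants are arbitrary.

We show by induction on $k$ that $(\partial_0p_k)\beta_j(x)=0$ for all $j\geq1$ and all $x\in\R^n$. This holds for $k=0$. If it holds below $k$, then applying $D^k$ to \eqref{frozen} shows that $\sum_{j\geq1}p_k(\delta_j)\beta_j(x(0))$ equals an expression in the variables at times $\leq0$. Applying $\partial_{\delta_j}$ gives $(\partial_0p_k)(\delta_j)\beta_j(x(0))=0$. In this identity $x(0)$ can be frozen, which completes the induction. Hence the range of $b_j$ lies in $\mathcal E$ for $j\geq1$.

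\medskip\noindent\textbf{Step 2: the subsystem without delay.}
Let $\nu\in\mathcal E$ and multiply \eqref{frozen} by $\nu$. Now $x(0)$ can be frozen too, so
\begin{equation}\label{const}
p_1\nu+p\beta_0\nu+\sum_{j\geq1}p(\delta_j)\beta_j\nu=0
\end{equation}
with constant matrices $\beta_j$. The vectors $\nu$ and $\beta_j\nu$, $j\geq1$, lie in $\mathcal E$. Applying $\partial_0D^k$ and using induction on $k$, we get $\partial_0(p_k\beta_0\nu)=0$. Thus $b_0\mathcal E\subset\mathcal E$.

Let $Q$ be the orthogonal projection onto $\mathcal E$, and let $P$ be the complementary projection. We have shown that $Pb_j=0$ for $j\geq1$ and that $Pb_0Q=0$. So $Pb=b^P(Px(t))$ for an analytic map $b^P$.

\medskip\noindent\textbf{Step 3: the linear part.}
By \eqref{const}, the restriction of $p$ to $\mathcal E$ solves a linear system with characteristic matrix $s+\sum_je^{\delta_js}\beta_j|_{\mathcal E}$. Multiply by the adjugate matrix of operators. Each component of $pQ$ then solves the constant coefficient equation given by the determinant. This equation is nontrivial, since its unshifted part is the monic polynomial $\det(s+\beta_0|_{\mathcal E})$. Lemma \ref{exponential}, applied to the columns of $VQ$, gives
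\[
p(t)Q=\pi(0)e^{-t\Lambda}\gamma
\]
along paths that start at rest. Here $\gamma=\gamma Q$ is an $m\times n$ matrix, and the columns of the matrices $\Lambda^j\gamma$ span $\R^m$.

Let $b^{[j]}(x)$ be $b$ with $x$ in argument $j$ and $0$ in the other arguments. Define
\[
F(x)=\sum_{j=0}^Ne^{-\delta_j\Lambda}\gamma\,b^{[j]}(x)-\Lambda\gamma x+F_0,
\]
where the constant $F_0$ is chosen so that $F(0)=\gamma b(0)$. By \eqref{const}, $F_xQ=0$, so $F(x)=F(Px)$. With all frozen values equal to zero, \eqref{frozen} reads
\[
(pP)'+pPb_0+\pi(0)e^{-t\Lambda}F_x(x(t))=0 .
\]
Split $p=pP+pQ$ in \eqref{variation}, and integrate the first part by parts. For $\eta$ vanishing on $(-\infty,0]$, we obtain
\begin{equation}\label{last}
\nabla_\eta\Phi(x_T)=VP\eta(T)+\mathcal J(T)\int_0^Te^{-t\Lambda}\,\nabla_\eta\big[F(x)+\gamma w\big]dt .
\end{equation}

\medskip\noindent\textbf{Step 4: construction of $\Psi$.}
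For a continuous path that vanishes near $-\infty$, put
\[
\Psi=\gamma x(0)+\int_{-\infty}^0e^{-t\Lambda}\big[\Lambda\gamma x+F(x)-\gamma b\big](t)\,dt .
\]
The integrand vanishes near $-\infty$. For a smooth path, $\Psi=\int_{-\infty}^0e^{-t\Lambda}[F(x)+\gamma w]\,dt$. By \eqref{last} and a shift of time, $\nabla_\eta\Psi=0$ whenever $\eta$ vanishes near $-\infty$ and on $[-\delta,0]$. So $\Psi$ depends only on the segment $x_0$. This holds first for smooth paths and then, by uniform approximation, for continuous ones. Using a fixed linear extension of segments, we see that $\Psi$ is smooth on $\CC$. Differentiating its definition along $X$ gives the stated equation for $\Psi$.

Given a continuous $\mathcal E$-valued function $\omega$ with compact support, solve
\[
\eta'(t)=\sum_jb_j(t)\,\eta(t-\delta_j)+\omega(t),
\]
with $\eta=0$ near $-\infty$. Then $P\eta=0$ and $\nabla_\eta\Psi=\int_{-\infty}^0e^{-t\Lambda}\gamma\omega\,dt$, which takes all values in $\R^m$. So $(P\varphi(0),\Psi(\varphi))$ is a submersion into $P\R^n\times\R^m$. The result now follows from \eqref{last} and Lemma \ref{factor}.
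\end{proof}

\end{document}
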